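\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Minimax Rates for Linear Independence Testing\\ with Limited Samples and Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parties hold the two halves of $n$ paired observations $(X_i,Y_i)\in\R^p\times\R^q$ and must decide whether the cross-covariance $\Sigma_{XY}$ vanishes. They may send $k_X$ and $k_Y$ bits respectively, over any number of rounds. With $k=k_X+k_Y$, we prove that the minimax separation in $\|\Sigma_{XY}\|_F^2$ is of order
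\[
\min\Big\{p,\ q,\ \frac{\sqrt{pq}}{n_*}\Big\},\qquad
n_*^2=\min\Big\{n^2,\ k+\min(k,n)\Big(\frac{k_X}{p}+\frac{k_Y}{q}\Big)\Big\}.
\]
This holds for all values of the five parameters, with no logarithmic gap and no rank or sparsity assumption. The lower bound holds for Gaussian data. The upper bound needs only four moments and three messages. The main tool is that every set of Gaussian measure $e^{-h}$ carries a distribution of relative entropy $O(h)$ which, after smoothing, satisfies a dimension-free Poincar\'e inequality.
\end{abstract}

\section{Introduction}

Two quantities whose dependence is in question are often recorded in different places. This leads to the following form of linear independence testing:
\begin{quote}
The pairs $(X_i,Y_i)\in\R^p\times\R^q$, $i\le n$, are i.i.d. Alice sees the $X_i$ and Bob sees the $Y_i$. By exchanging a limited number of bits, they must distinguish $\Sigma_{XY}=0$ from $\|\Sigma_{XY}\|_F\ge\epsilon$.
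\end{quote}
Two typical situations are these.
\begin{itemize}
\item (Genetics) A biobank holds genotypes, and a hospital holds scans of the same people.
\item (Sensing) Two electrode arrays with low-power radios record from different brain regions.
\end{itemize}

When all the data are in one place, Ramdas, Isenberg, Singh and Wasserman \cite{RISW} showed that on the order of
\[
N=\sqrt{pq}/\epsilon^2
\]
samples are needed, provided $(p+q)/n$ is bounded. We determine how much of the data must actually be brought together. For $q\le p$ and $\epsilon^2$ at most a small multiple of $q$, the answer in terms of the total number $k$ of bits is:
\begin{quote}
Testing is possible if and only if, up to constant factors,
\[
n\ge N\qquad\text{and}\qquad k\ \ge\ \min\Big\{N^2,\ N\sqrt q+\frac{N^2q}{n}\Big\}.
\]
\end{quote}
At the optimal sample size $n\asymp N$, no conversation is cheaper than sending Bob's whole data set or its whole Gram matrix, at a constant number of bits per entry. If $q\le N$, bits can be traded for samples along the curve $nk\asymp N^2q$, down to a floor of $N\sqrt q$ bits. If $N\le\sqrt q$, sending the Gram matrix is optimal however many samples there are. We also treat separate budgets for the two parties, and there interaction can help by a polynomial factor.

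Testing against independence under a communication constraint goes back to Ahlswede and Csisz\'ar \cite{AC}, who considered a known alternative. For $p=q=1$ and unlimited samples, Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS} showed that the interactive cost is of order $1/\epsilon^2$. The closest work is by Sahasranand and Tyagi \cite{ST}. For $q=1$ and unlimited samples, they showed that a single message from Alice must have length of order $p/\epsilon^2$ (see Remark~\ref{rem:ST}). \emph{Estimation} of $\Sigma_{XY}$ from data split in this way is studied in \cite{RYA,TH}, and testing with data split by samples in \cite{SVZ}. These results do not give the rate above. Nor can any two-point argument, since a known Gaussian alternative is detected with $O(q/\epsilon^2)$ bits by sending signs along its top singular direction.

\paragraph{Paper Outline.} Section~\ref{sec:def} sets up the model. Section~\ref{sec:main} contains the lower bound, and Section~\ref{sec:upper} gives tests that attain it. We close with open questions.

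\paragraph{Notation.} We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the Euclidean norm and inner product. For matrices and linear operators these are the Frobenius ones, and $\|\cdot\|_\op$ is the operator norm. Bilinear forms are identified with operators, and $u\otimes v$ is the operator $w\mapsto\ip vw u$. The space of symmetric $n\times n$ matrices is $\Sym$. The standard Gaussian measure on any Euclidean space is $\gamma$, and $\KL(\nu)$ is the relative entropy of $\nu$ with respect to $\gamma$. Minimum and maximum are $\wedge$ and $\vee$. In the proofs of Section~\ref{sec:main}, $C$ and $\lesssim$ involve only absolute constants.

\section{Problem Definition}\label{sec:def}

For $K\ge3$, let $\mathcal P_K$ consist of the centered laws of $(X,Y)\in\R^p\times\R^q$ such that
\[
\Sigma_X\preceq I,\qquad \Sigma_Y\preceq I,\qquad \E\ip uX^4\le K,\qquad \E\ip vY^4\le K\qquad\text{for all unit }u,v.
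\]
We test
\[
H_0:\Sigma_{XY}=0\qquad\text{against}\qquad H_1:\|\Sigma_{XY}\|\ge\epsilon .
\]
The null allows $X$ and $Y$ to be dependent. For a $p\times q$ matrix $A$ with $\|A\|_\op\le1$, let $P_A\in\mathcal P_K$ be the Gaussian law with $\Sigma_X=I$, $\Sigma_Y=I$ and $\Sigma_{XY}=A$. Expectation over $n$ samples from $P_A$ is written $\E_A$.

Alice holds the data matrix $\mathbf X\in\R^{n\times p}$ and Bob holds $\mathbf Y\in\R^{n\times q}$. A deterministic protocol is a finite binary tree. Each internal node belongs to one party, who selects a child as a measurable function of his or her data. Each leaf carries a decision $\eta\in\{0,1\}$, where $1$ means rejection. On every path from the root, at most $k_X\ge1$ nodes belong to Alice and at most $k_Y\ge1$ belong to Bob. A \emph{test} is a protocol chosen using shared randomness independent of the data. This includes private randomness as a special case. We put $k=k_X+k_Y$ and
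\begin{equation}\label{eq:rate}
n_*^2=n^2\wedge\Big[k+(k\wedge n)\Big(\frac{k_X}p+\frac{k_Y}q\Big)\Big],\qquad
\epsilon_*^2=p\wedge q\wedge\frac{\sqrt{pq}}{n_*}.
\end{equation}

\begin{remark}
Every law in $\mathcal P_K$ has $\|\Sigma_{XY}\|^2\le p\wedge q$, which explains the cap in \eqref{eq:rate}. One may read $n_*$ as an effective sample size. For large budgets it equals $n$, and \eqref{eq:rate} reduces to the rate in \cite{RISW}.
\end{remark}

\section{Main Theorem}\label{sec:main}

\begin{theorem}\label{thm:lower}
For $0<\alpha<\beta<1$ there is $c=c(\beta-\alpha)>0$ with the following property. For all positive integers $n,p,q,k_X,k_Y$ and every test with $\E_0\eta\le\alpha$, some matrix $A$ satisfies
\[
\|A\|_\op\le\tfrac12,\qquad \|A\|^2\ge c\,\epsilon_*^2,\qquad \E_A\eta<\beta .
\]
\end{theorem}

Theorem~\ref{thm:upper} below is the matching upper bound. If only the total $k$ is limited and $q\le p$, an even split is optimal up to constants and gives $n_*^2\asymp n^2\wedge[k+k(k\wedge n)/q]$. Solving $n_*\gtrsim N$ yields the statement in the introduction.

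\begin{remark}
One-way protocols, followed by a one-bit verdict, have $k_X=1$ or $k_Y=1$. Take $p=q^3$, constant $\epsilon$ and unlimited samples. A single message from Alice needs order $q^{7/2}$ bits, and a single message from Bob needs order $q^{5/2}$. With interaction, $(k_X,k_Y)\asymp(q^3,q^2)$ suffices. Both budgets are then smaller than their one-way thresholds by a factor $\sqrt q$.
\end{remark}

\begin{remark}\label{rem:ST}
For $q=k_Y=1$ we recover the one-way rate $p/\epsilon^2$ of \cite{ST}. Theorem~5 in the arXiv version of that paper asserts the same bound for interactive protocols. That assertion cannot hold as stated, since Bob can simply send $O(\sqrt p/\epsilon^2)$ rounded observations. A similar correction for estimation is made in \cite{RYA}.
\end{remark}

The proof studies the power as a function of $A$. We bound its bi-Laplacian from below on each rectangle of the protocol, and then interpolate to bound its Laplacian. Several ingredients have precedents. One-sided inequalities for Gaussian rectangles drive the Gap-Hamming bound of Chakrabarti and Regev \cite{CR}. Girish, Sinha, Tal and Wu \cite{GSTW} bound low-order derivatives of protocols by refining rectangles until their moments are controlled. Shifting the correlation with shared randomness is used in \cite{HLPS}. Proposition~\ref{prop:extract} is in the spirit of the measure decompositions in \cite{Austin,Eldan,Wang}. The link between maximal correlation under Gaussian noise and Poincar\'e constants appears in \cite{KO}, and our use of Stein's identity follows the idea of \cite{CFP}.

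\begin{proof}
Let $F(A)=\E_A\eta$, a smooth function on $\{\|A\|_\op<1\}$. Let $\Delta$ be the Laplacian in the $pq$ entries of $A$, and define
\[
d_j=\sup|\Delta^jF(0)|,\qquad j=1,2 .
\]
The supremum is over all tests with the given parameters, whatever their level.

\medskip\noindent\emph{Derivatives at the null.}
The density $\varphi_A(x,y)$ of $(\mathbf X,\mathbf Y)$ satisfies
\[
\partial_{A_{ab}}\varphi_A=\sum_{i=1}^n\partial_{x_{ia}}\partial_{y_{ib}}\varphi_A ,
\]
as one sees from its Fourier transform. Hence $\Delta$ acts on $\varphi_A$ as $\sum_{i,j}\big(\sum_a\partial_{x_{ia}}\partial_{x_{ja}}\big)\big(\sum_b\partial_{y_{ib}}\partial_{y_{jb}}\big)$. Put $W_X(x)=xx^T-pI\in\Sym$, and define a bilinear form on $\Sym$ by
\begin{equation}\label{eq:Q}
\mathcal Q_X(x)(B,B')=\ip B{W_X}\ip{B'}{W_X}-4\tr(BW_XB')-2p\ip B{B'} .
\end{equation}
Define $W_Y,\mathcal Q_Y$ likewise, with $q$ in place of $p$. Applying the differential operator once and twice at $A=0$ gives
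\begin{equation}\label{eq:H}
\Delta F(0)=\E_0\big[\eta\ip{W_X}{W_Y}\big],\qquad
\Delta^2F(0)=\E_0[\eta H],\qquad H(x,y)=\ip{\mathcal Q_X(x)}{\mathcal Q_Y(y)} .
\end{equation}
The entries of $W_X$ and $\mathcal Q_X$ are linear combinations of Hermite polynomials of degree exactly two and exactly four, respectively. Since $\E_0\ip{W_X}{W_Y}^2=2pq\,n(n+1)$,
\begin{equation}\label{eq:d1n}
d_1\le2n\sqrt{pq}.
\end{equation}
For $h_X,h_Y\ge1$ set
\begin{equation}\label{eq:Lambda}
\Lambda(h_X,h_Y)=qh_X(p+b)+ph_Y(q+b),\qquad b=n\wedge(h_X+h_Y).
\end{equation}
Then $\Lambda(k_X,k_Y)/(pq)$ is the bracket in \eqref{eq:rate}. Proposition~\ref{prop:protocol} below shows that
\begin{equation}\label{eq:d2}
d_2\lesssim\Lambda(k_X,k_Y).
\end{equation}

\medskip\noindent\emph{Derivatives away from the null.}
Let $\|A_0\|_\op\le1/2$. The parties can draw a shared sample $(\mathbf X^0,\mathbf Y^0)$ from $P_{2A_0}$ and run a given test on $(\mathbf X+\mathbf X^0)/\sqrt2$ and $(\mathbf Y+\mathbf Y^0)/\sqrt2$. The new test has the same budgets, and its power function is $A\mapsto F(A_0+A/2)$. Therefore
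\begin{equation}\label{eq:shift}
|\Delta^jF(A_0)|\le4^jd_j\qquad\text{whenever }\|A_0\|_\op\le\tfrac12 .
\end{equation}

\medskip\noindent\emph{Interpolation.}
Let $G_t$ be standard Brownian motion in $\R^{p\times q}$, and let $\tau$ be the first time that $\|G_t\|_\op=1/2$. Doob's inequality and the standard bound $\E\|G_t\|_\op\le\sqrt t(\sqrt p+\sqrt q)$ give
\[
\Pr(\tau\le t)\le4\sqrt{t(p\vee q)} .
\]
By It\^o's formula,
\begin{equation}\label{eq:ito}
\E F(G_{t\wedge\tau})-F(0)=\frac12\int_0^t\E\big[\Delta F(G_s)1_{s<\tau}\big]\,ds .
\end{equation}
The integrand equals $\E\Delta F(G_{s\wedge\tau})-\E[\Delta F(G_\tau)1_{\tau\le s}]$. By It\^o's formula for $\Delta F$ and \eqref{eq:shift}, it differs from $\Delta F(0)$ by at most $8sd_2+4d_1\Pr(\tau\le t)$.

For $t\le t_0=1/(1024(p\vee q))$ we have $\Pr(\tau\le t)\le1/8$. Since $0\le F\le1$, it follows that
\[
\frac t2|\Delta F(0)|\le1+2t^2d_2+\frac t4d_1 .
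\]
Taking the supremum over tests gives $d_1\le4/t+8td_2$. Choose $t=t_0\wedge\Lambda(k_X,k_Y)^{-1/2}$. Together with \eqref{eq:d1n} and \eqref{eq:d2}, this yields
\begin{equation}\label{eq:d1}
d_1\lesssim(p\vee q)+\sqrt{pq}\;n_* .
\end{equation}

\medskip\noindent\emph{A hard alternative.}
Let $\theta=(\beta-\alpha)^2/100$, and now take $t=\theta/((p\vee q)+d_1)$. For a test with $F(0)\le\alpha$, \eqref{eq:shift} and \eqref{eq:ito} give $\E F(G_{t\wedge\tau})\le\alpha+2\theta$. Also $\Pr(\tau\le t)\le4\sqrt\theta$, and the Chernoff bound for a chi-squared variable gives $\Pr(\|G_t\|^2<\theta tpq)\le\sqrt{e\theta}$.

Suppose that $F(A)\ge\beta$ whenever $\|A\|_\op\le1/2$ and $\|A\|^2\ge\theta tpq$. Then $\beta-4\sqrt\theta-\sqrt{e\theta}\le\alpha+2\theta$, which is false for our $\theta$. Finally, $\theta tpq\gtrsim\theta^2\epsilon_*^2$ by \eqref{eq:d1}.
\end{proof}

It remains to prove \eqref{eq:d2}, which takes three propositions. For a probability measure $\nu$, let $\nu T$ be the law of
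\[
Z=\tfrac12Z_0+\tfrac{\sqrt3}2G,\qquad Z_0\sim\nu,\quad G\sim\gamma\quad\text{independent}.
\]
Call a compactly supported $\nu$ \emph{$h$-regular} if $\mu=\nu T$ satisfies
\begin{equation}\label{eq:regular}
\Var_\mu f\le\tfrac32\,\E_\mu\|\nabla f\|^2\ \text{ for all polynomials }f,\qquad
\mathcal I(\mu):=\E_\mu\Big\|\nabla\log\frac{d\mu}{d\gamma}\Big\|^2\le3h .
\end{equation}

\begin{proposition}\label{prop:extract}
In any dimension, every compact set $S$ with $\gamma(S)\ge e^{-h}$ carries an $h$-regular probability measure.
\end{proposition}

\begin{proof}
The map $T$ is the Ornstein--Uhlenbeck semigroup at time $\log2$. Along this semigroup, relative entropy decays at least like $e^{-2t}$, its derivative is $-\mathcal I$, and $\mathcal I$ is nonincreasing \cite[Chapter 5]{BGL}. Thus
\[
\KL(\nu T)\le\tfrac14\KL(\nu),\qquad \mathcal I(\nu T)\le\KL(\nu)/\log2 .
\]
Over probability measures on $S$, maximize
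\[
\Phi(\nu)=\KL(\nu T)-\tfrac12\KL(\nu).
\]
The transition density of $T$ with respect to $\gamma$ is continuous, and it is bounded for starting points in $S$. So the first term is weakly continuous. Relative entropy is lower semicontinuous, and hence a maximizer $\nu$ exists by compactness. It satisfies
\[
-h/2\le\Phi\big(\gamma(\cdot\mid S)\big)\le\Phi(\nu)\le-\tfrac14\KL(\nu).
\]
Therefore $\KL(\nu)\le2h$ and $\mathcal I(\nu T)\le3h$.

Let $u$ be bounded with $\int u\,d\nu=0$, and let $\bar u(Z)=\E[u(Z_0)\mid Z]$. Then $T$ maps $(1+tu)\nu$ to $(1+t\bar u)\,\nu T$. The second derivative of $\Phi((1+tu)\nu)$ at $t=0$ is nonpositive, which says that
\[
\E\bar u(Z)^2\le\tfrac12\E u(Z_0)^2 .
\]
So conditional expectation given $Z$ has squared norm at most $1/2$ on centered square-integrable functions of $Z_0$. Its adjoint has the same norm, that is, $\Var\E[f(Z)\mid Z_0]\le\frac12\Var f(Z)$. The Gaussian Poincar\'e inequality, applied given $Z_0$, now gives
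\[
\Var f(Z)=\E\Var(f(Z)\mid Z_0)+\Var\E[f(Z)\mid Z_0]\le\tfrac34\E\|\nabla f(Z)\|^2+\tfrac12\Var f(Z).
\]
Rearranging proves \eqref{eq:regular}.
\end{proof}

The sample size enters through the compact set
\[
\cX=\big\{x\in\R^{n\times p}:\|W_X(x)\|_\op\le C_0(\sqrt{np}+n)\big\}
\]
and its analogue $\cY\subset\R^{n\times q}$. For a suitable absolute constant $C_0$, each has Gaussian measure at least $1-2e^{-n}$ \cite[Theorem 4.6.1]{V}.

\begin{proposition}\label{prop:onesided}
Let $h_X,h_Y\ge1$. If $\nu_X$ is an $h_X$-regular measure on $\cX$ and $\nu_Y$ is an $h_Y$-regular measure on $\cY$, then
\[
\iint H\,d\nu_X\,d\nu_Y\ge-C\Lambda(h_X,h_Y).
\]
\end{proposition}

\begin{proof}
Write $\Lambda=\Lambda(h_X,h_Y)$, with $b$ as in \eqref{eq:Lambda}. Let $M_X$ and $Q_X$ be the means of $W_X$ and $\mathcal Q_X$ under $\nu_XT$, and similarly for $Y$. Hermite polynomials are eigenfunctions of $T$, so
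\[
M_X=\tfrac14\int W_X\,d\nu_X,\qquad Q_X=\tfrac1{16}\int\mathcal Q_X\,d\nu_X .
\]
It therefore suffices to show $\ip{Q_X}{Q_Y}\ge-C\Lambda$. Every estimate below has a counterpart with $(X,p)$ and $(Y,q)$ exchanged.

\medskip\noindent\emph{Step 1: moments of one party.}
In this step and the next we omit the subscript $X$, except on $h_X$. Let $Z\sim\nu T$, and put
\[
m=\E Z,\qquad \xi=Z-m,\qquad \Sigma=\E[\xi\otimes\xi]=I+D,\qquad U=\xi\xi^T-\E\xi\xi^T\in\Sym .
\]
Here $\Sigma$ and $D$ are operators on $\R^{n\times p}$. The operator $D$ has $n\times n$ blocks $D_{aa'}$, indexed by pairs of columns. For $B\in\Sym$, let $\hat B$ be left multiplication by $B$ on $\R^{n\times p}$, so that $\ip{\hat B}{\hat B'}=p\ip B{B'}$. Define two maps $\Sym\to\R^{n\times p}$ and two symmetric forms on $\Sym$:
\begin{gather*}
JB=Bm,\qquad \Gamma B=\E[\ip BU\xi],\\
\kappa(B,B')=\E[\ip BU\ip{B'}U]-2\tr(\hat B\Sigma\hat B'\Sigma),\\
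\Theta(B,B')=\tr(\hat BD\hat B'D)=\sum_{a,a'}\tr(BD_{aa'}B'D_{a'a}).
\end{gather*}
The Poincar\'e inequality gives $\Sigma\preceq\frac32I$, and then $\Var\ip\xi{O\xi}\le9\|O\|^2$ for every operator $O$. In particular $\Cov(\xi\otimes\xi)\preceq9I$ and $\Cov(U)\preceq9pI$. By Cauchy--Schwarz,
\begin{equation}\label{eq:op}
\|D\|_\op\le1,\qquad\|\Gamma\|_\op\lesssim\sqrt p,\qquad\|\kappa\|_\op\lesssim p,\qquad\|\Theta\|_\op\le p .
\end{equation}
We claim that also
\begin{equation}\label{eq:hs}
\|m\|^2,\ \|D\|^2\lesssim h_X,\qquad\|\Gamma\|^2\lesssim ph_X,\qquad\|\kappa\|^2\lesssim p^2h_X,\qquad\|\Theta\|^2\lesssim pbh_X .
\end{equation}

Let $\psi=\nabla\log(d(\nu T)/d\gamma)$. For a polynomial vector field $\phi$, integration by parts gives $\E\ip\psi\phi=\E\ip Z\phi-\E\dv\phi$. Constant fields show that $\E\psi=m$, so $\|m\|^2+\E\|\psi-m\|^2\le3h_X$. Subtracting $\E\ip m\phi$ from both sides, we obtain
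\begin{equation}\label{eq:stein}
\big(\E\ip\xi\phi-\E\dv\phi\big)^2\le3h_X\,\E\|\phi-\E\phi\|^2\lesssim h_X\,\E\|\nabla\phi\|^2 .
\end{equation}
For $\phi=D\xi$ this reads $\|D\|^4\lesssim h_X\|D\|^2$. For $\phi=\Gamma U$, the divergence is linear in $\xi$ and has mean zero, while $\E\ip\xi\phi=\|\Gamma\|^2$ and $\E\|\phi\|^2\le9p\|\Gamma\|^2$. This proves the bounds on $m$, $D$ and $\Gamma$.

Next, diagonalize $\kappa=\sum_j\lambda_jB_j\otimes B_j$ with $B_j$ orthonormal, and take
\[
\phi=\sum_j\lambda_j\big(\ip{B_j}U\hat B_j\xi-2\hat B_j\Sigma\hat B_j\xi\big).
\]
Then $\E\ip\xi\phi=\|\kappa\|^2$, and the Jacobian is
\[
\nabla\phi=\sum_j\lambda_j\ip{B_j}U\hat B_j+2\sum_j\lambda_j\hat B_j(\xi\otimes\xi-\Sigma)\hat B_j .
\]
It has mean zero, so $\E\dv\phi=0$. The first sum has mean squared norm at most $9p^2\|\kappa\|^2$. The second sum is the image of $\xi\otimes\xi-\Sigma$ under the linear map $O\mapsto\sum_j\lambda_j\hat B_jO\hat B_j$. This map has squared Frobenius norm $\sum_{i,j}\lambda_i\lambda_j\ip{\hat B_i}{\hat B_j}^2=p^2\|\kappa\|^2$. So the second sum also has mean squared norm at most $9p^2\|\kappa\|^2$, and \eqref{eq:stein} gives the bound on $\kappa$.

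Finally, $\|\Theta\|\le\sum_{a,a'}\|D_{aa'}\|^2=\|D\|^2\lesssim h_X\wedge np$, and $(h_X\wedge np)^2\le pbh_X$. This proves \eqref{eq:hs}.

\medskip\noindent\emph{Step 2: decomposing $M$ and $Q$.}
We have $M=mm^T+\bar D$, where $\bar D=\sum_aD_{aa}$ satisfies $\|\bar D\|_\op\le p$ and $\|\bar D\|^2\lesssim ph_X$. Hence $\|M\|_\op\lesssim\sqrt{ph_X}+h_X$. Since $\nu$ lives on $\cX$, also $\|M\|_\op\lesssim\sqrt{pn}+n$. Using $mm^T\preceq pI+M$, we conclude that
\begin{equation}\label{eq:M}
\|M\|_\op\lesssim\sqrt{pb}+b,\qquad\|J\|_\op^2\le\|m\|_\op^2\lesssim p+b,\qquad\|M\|^2\lesssim h_X(p+b).
\end{equation}
By \eqref{eq:Q}, $Q=M\otimes M+R$, where
\begin{equation}\label{eq:R}
R(B,B')=\Cov\big(\ip B{ZZ^T},\ip{B'}{ZZ^T}\big)-4\tr(BMB')-2p\ip B{B'} .
\end{equation}
The centered version of $\ip B{ZZ^T}$ is $2\ip{JB}\xi+\ip BU$. Moreover,
\begin{align*}
\tr(BMB')&=\ip{JB}{JB'}+\tr(B\bar DB'),\\
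\tr(\hat B\Sigma\hat B'\Sigma)&=p\ip B{B'}+2\tr(B\bar DB')+\Theta(B,B').
\end{align*}
Substituting into \eqref{eq:R} gives
\begin{equation}\label{eq:split}
R=R'+4V,\qquad V=J^*DJ,\qquad R'=\kappa+2\Theta+2(J^*\Gamma+\Gamma^*J).
\end{equation}
By \eqref{eq:hs} and \eqref{eq:M}, $\|R'\|^2\lesssim ph_X(p+b)$.

\medskip\noindent\emph{Step 3: the terms that use positivity.}
We restore the subscripts. Put
\[
s=\ip{M_X}{M_Y},\qquad g=m_X^Tm_Y,\qquad\Lambda'=\Lambda+b|s| .
\]
Then
\begin{equation}\label{eq:expand}
\ip{Q_X}{Q_Y}=s^2+R_X(M_Y,M_Y)+R_Y(M_X,M_X)+\ip{R_X}{R_Y}.
\end{equation}
Expanding $s$ with $M=mm^T+\bar D$ shows that $\big|s-\|g\|^2\big|\lesssim qh_X+ph_Y+\sqrt{pqh_Xh_Y}$. Hence
\begin{equation}\label{eq:g}
b\|g\|^2\lesssim\Lambda' .
\end{equation}
The covariance term in \eqref{eq:R} is nonnegative when $B=B'$. Dropping it, and using $\|\bar D_X\|_\op\le p$, gives
\[
R_X(M_Y,M_Y)\ge-6p\|M_Y\|^2-4\|M_Ym_X\|^2 .
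\]
By \eqref{eq:M}, $p\|M_Y\|^2\lesssim\Lambda$. If $b\le q$, then \eqref{eq:M} also gives $\|M_Ym_X\|^2\lesssim qbh_X\le\Lambda$. If $b>q$, then $M_Ym_X=m_Yg^T+\bar D_Ym_X$ gives $\|M_Ym_X\|^2\lesssim b\|g\|^2+q^2h_X\lesssim\Lambda'$. So each of the two middle terms of \eqref{eq:expand} is at least $-C\Lambda'$.

\medskip\noindent\emph{Step 4: the bound $|\ip{R_X}{R_Y}|\lesssim\Lambda'$.}
First,
\[
|\ip{R'_X}{R'_Y}|\lesssim\sqrt{qh_X(p+b)\cdot ph_Y(q+b)}\le\Lambda .
\]
By \eqref{eq:split} and symmetry, it remains to pair $V_Y$ with each of $V_X$, $J_X^*\Gamma_X$, $\kappa_X$ and $\Theta_X$.

We use a simple fact. Suppose that $\|O_1\|_\op\le r$ and $\|O_1\|^2\le nr^2$, while $\|O_2\|_\op\lesssim1$ and $\|O_2\|^2\lesssim h_X+h_Y$. Then their product, in either order, has Frobenius norm $\lesssim r\sqrt b$. Indeed, either factor may be bounded in operator norm and the other in Frobenius norm. The map $O_1=J_Y$ qualifies with $r=\|m_Y\|$, so \eqref{eq:op} and \eqref{eq:hs} give
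\begin{equation}\label{eq:J}
\|D_YJ_Y\|^2\lesssim bh_Y,\qquad\|J_Y\Gamma_X^*\|^2\lesssim pbh_Y,\qquad\|J_Y\kappa_X\|^2\lesssim p^2bh_Y .
\end{equation}
Let $L=J_YJ_X^*$. Since $J_X^*z=\frac12(zm_X^T+m_Xz^T)$, we have
\[
Lz=\tfrac12\big(zg+m_Xz^Tm_Y\big).
\]
The map $z\mapsto zg$ qualifies as $O_1$ with $r=\|g\|$. The map $z\mapsto m_Xz^Tm_Y$ has squared Frobenius norm $\|m_X\|^2\|m_Y\|^2$. If $q\le p$, this is at most $\|m_X\|^2q\|m_Y\|_\op^2\lesssim qh_X(q+b)\le\Lambda$, and the case $p\le q$ is symmetric. With \eqref{eq:g}, we get
\begin{equation}\label{eq:L}
\|LD_X\|^2+\|D_YL\|^2\lesssim\Lambda' .
\end{equation}
Three of the four pairings follow from \eqref{eq:J} and \eqref{eq:L}:
\begin{align*}
|\ip{V_X}{V_Y}|&\le\|LD_X\|\,\|D_YL\|\lesssim\Lambda',\\
|\ip{J_X^*\Gamma_X}{V_Y}|&\le\|J_Y\Gamma_X^*\|\,\|D_YL\|\lesssim\Lambda',\\
|\ip{\kappa_X}{V_Y}|&\le\|J_Y\kappa_X\|\,\|D_YJ_Y\|\lesssim pbh_Y\le\Lambda .
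\end{align*}

We bound the last pairing in two ways. By \eqref{eq:op},
\[
|\ip{\Theta_X}{V_Y}|\le p\|J_Y\|^2\lesssim pnh_Y .
\]
For the second bound, let $D_{aa'}$ denote the blocks of $D_X$, and put $\omega^2=\sum_{a,a'}\|D_{aa'}m_Y\|^2$. Then $\omega$ is the Frobenius norm of $D_X$ times the block-diagonal matrix with $p$ copies of $m_Y$. Hence $\omega^2\lesssim(p\wedge h_X)h_Y$. The operator $J_Y\Theta_XJ_Y^*$ is the form
\[
(z,z')\mapsto\tfrac14\sum_{a,a'}\tr\big[(zm_Y^T+m_Yz^T)D_{aa'}(z'm_Y^T+m_Yz'^T)D_{a'a}\big].
\]
Each summand expands into four forms. In each of them, $z$ and $z'$ (possibly transposed) alternate inside the trace with two fixed matrices. The Frobenius norm of such a form is the product of the Frobenius norms of those two matrices. Either both factors $m_Y$ attach to the same block, or one attaches to each block. Summing over $a,a'$ by Cauchy--Schwarz gives
\[
\|J_Y\Theta_XJ_Y^*\|\le\|D_X\|\,\|m_Y\|\,\omega+\omega^2\lesssim\sqrt{ph_X}\;h_Y .
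\]
So $|\ip{\Theta_X}{V_Y}|\le\|J_Y\Theta_XJ_Y^*\|\,\|D_Y\|\lesssim p(h_X+h_Y)h_Y$. The smaller of the two bounds is $pbh_Y\le\Lambda$.

\medskip\noindent\emph{Step 5: completing the square.}
By \eqref{eq:expand} and Steps 3 and 4,
\[
\ip{Q_X}{Q_Y}\ge s^2-Cb|s|-C\Lambda\ge-C^2b^2/4-C\Lambda .
\]
Since $b^2\le b(h_X+h_Y)\le\Lambda$, the proof is complete.
\end{proof}

\begin{proposition}\label{prop:protocol}
Every test satisfies $|\E_0[\eta H]|\lesssim\Lambda(k_X,k_Y)$.
\end{proposition}

\begin{proof}
We first pass from regular measures to arbitrary sets. Let $u$ be continuous on $\cX$, and let $h\ge1$ and $r>0$. Suppose that $\int u\,d\nu\ge-rt^2$ for every $t\ge1$ and every $th$-regular $\nu$ on $\cX$. Then
\[
\gamma\{x\in\cX:u(x)<-rt^2\}\le e^{-th}\qquad(t\ge1).
\]
Otherwise this set would contain a compact set of measure at least $e^{-th}$, and Proposition~\ref{prop:extract} would supply a measure violating the hypothesis. So for every Borel $S\subset\cX$ with $\gamma(S)\ge e^{-h}$, the $\gamma$-average of $u$ over $S$ is at least
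\[
-r\Big(1+\int_1^\infty2te^{1-t}\,dt\Big)=-5r .
\]
The same holds on $\cY$.

Multiplying one or both arguments of $\Lambda$ by $t\ge1$ multiplies its value by at most $t^2$. By Proposition~\ref{prop:onesided}, we may therefore apply the observation to $u(x)=\int H(x,y)\,d\nu_Y(y)$, for any regular $\nu_Y$. We then apply it on $\cY$ to the average of $H(\cdot,y)$ over $S$. The result is that
\begin{equation}\label{eq:rect}
\int_{S\times S'}H\,d\gamma\,d\gamma\ge-C\,\gamma(S)\gamma(S')\,\Lambda(h_X,h_Y)
\end{equation}
whenever $S\subset\cX$, $S'\subset\cY$, $\gamma(S)\ge e^{-h_X}$, $\gamma(S')\ge e^{-h_Y}$ and $h_X,h_Y\ge1$.

By averaging over the shared randomness, it suffices to treat a deterministic protocol. Its leaves $\pi$ partition $\cX\times\cY$ into rectangles $S_\pi\times S'_\pi$, of measure $w_\pi=\gamma(S_\pi)\gamma(S'_\pi)$. For $w_\pi>0$ put
\[
t_\pi=1\vee\frac{\log(1/\gamma(S_\pi))}{k_X}\vee\frac{\log(1/\gamma(S'_\pi))}{k_Y}.
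\]
Once $y$ is fixed, the tree branches only at Alice's nodes. So $y$ lies in at most $2^{k_X}$ of the sets $S'_\pi$, and $\sum_\pi\gamma(S'_\pi)\le2^{k_X}$. Likewise $\sum_\pi\gamma(S_\pi)\le2^{k_Y}$. For $t\ge1$ it follows that
\[
\sum_{\pi:\,t_\pi>t}w_\pi\le2^{k_X}e^{-tk_X}+2^{k_Y}e^{-tk_Y}\le2e^{1-t},
\]
and hence $\sum_\pi w_\pi t_\pi^2\lesssim1$. Apply \eqref{eq:rect} with $(h_X,h_Y)=(t_\pi k_X,t_\pi k_Y)$ and sum over the rejecting leaves. This gives
\[
\E_0[\eta H1_{\cX\times\cY}]\ge-C\Lambda(k_X,k_Y).
\]

In an orthonormal basis of $\Sym$, the form $\mathcal Q_X$ has at most $n^4$ entries, each of $L^2(\gamma)$ norm $\lesssim p$. So $\|H\|_{L^2}\lesssim n^4pq$. The complement of $\cX\times\cY$ therefore contributes at most $Cn^4e^{-n/2}pq\lesssim\Lambda(k_X,k_Y)$ in absolute value. We have shown that $\E_0[\eta H]\ge-C\Lambda(k_X,k_Y)$.

The same bound holds for the test $1-\eta$. Since $\E_0H=0$, this gives the reverse inequality.
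\end{proof}

\section{Tightness of the lower bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For $0<\alpha<\beta<1$ and $K\ge3$ there is $C=C(\alpha,\beta,K)$ with the following property. For all $n,p,q,k_X,k_Y$, some test with at most three messages has level at most $\alpha$ on $\{P\in\mathcal P_K:\Sigma_{XY}=0\}$ and power at least $\beta$ on $\{P\in\mathcal P_K:\|\Sigma_{XY}\|^2\ge C\epsilon_*^2\}$.
\end{theorem}

The rest of this section is the proof. Constants may now depend on $\alpha,\beta,K$. Write $A=\Sigma_{XY}$, and assume by symmetry that $k_Y/q\ge k_X/p$. Then $n_*\lesssim r_1+r_2$, where
\[
r_1=n\wedge\sqrt k,\qquad r_2^2=(n\wedge k)\big(n\wedge(k_Y/q)\big).
\]
We give one test with squared separation $O(\sqrt{pq}/r_1)$ and another with $O(\sqrt{pq}/r_2)$, and use the better one. If $n_*$ is bounded by a constant, the alternative is empty for large $C$. Also $r_2^2\le k_Yr_1^2$. So we may assume that $r_1$ exceeds a large constant when using the first test, and that $n$ and $k_Y$ do when using the second.

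Both tests approximate a split-sample estimate of the squared Frobenius norm, of the kind used in \cite{LC}.

\begin{proposition}\label{prop:var}
Let $(X,Y')\in\R^p\times\R^l$ be centered with cross-covariance $A'$. Suppose that all unit linear forms in $X$ or in $Y'$ have fourth moment $\lesssim1$. Let $\hat A_1,\hat A_2$ be the averages of $X_iY_i'^T$ over disjoint blocks $I_1,I_2$ of sizes $n_1\le n_2$, and put $\sigma^2=pl/(n_1n_2)$. If $(p\wedge l)/n_1\lesssim\sigma$, then
\[
\E\big(\ip{\hat A_1}{\hat A_2}-\|A'\|^2\big)^2\lesssim\sigma^2+\sigma\|A'\|^2 .
\]
\end{proposition}

\begin{proof}
Let $\Omega$ be the covariance operator of $XY'^T$. The left side equals
\[
\frac{\|\Omega\|^2}{n_1n_2}+\Big(\frac1{n_1}+\frac1{n_2}\Big)\ip{A'}{\Omega A'} .
\]
We have $\E\ip{X_1}{X_2}^4\lesssim\E\|X\|^4\lesssim p^2$, and similarly for $Y'$. Hence $\|\Omega\|^2\le\E[\ip{X_1}{X_2}^2\ip{Y'_1}{Y'_2}^2]\lesssim pl$. By the singular value decomposition, the $L^2$ norm of $X^TA'Y'$ is at most a constant times the sum of the singular values of $A'$. So $\ip{A'}{\Omega A'}\lesssim(p\wedge l)\|A'\|^2$.
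\end{proof}

Suppose that a statistic $\widetilde T$ differs from $\ip{\hat A_1}{\hat A_2}$ by $O(\sigma)$ in $L^2$. We reject when $\widetilde T$ exceeds a large multiple of $\sigma$. By Chebyshev's inequality, this rule has level $\alpha/2$, and it has power $(1+\beta)/2$ once $\|A'\|^2\ge C'\sigma$ for a large enough $C'$.

To transmit a real number $z$, round it independently and without bias to a neighboring integer $[z]$. Then send its sign and its magnitude in unary, which takes at most $|z|+3$ bits. Vectors are rounded coordinatewise. If such a message is unfinished when the sender has one bit left, the test stops and rejects. This can only increase the power. Below, the transmitted numbers have average expected magnitude $O(1)$ under the null, and their count is $O(c_0)$ times the sender's budget. For a small constant $c_0$, Markov's inequality shows that stopping adds at most $\alpha/2$ to the level. The party who computes $\widetilde T$ announces the decision with one bit.

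\subsection{Sending inner products}

Take $Y'=Y$, $l=q$ and $n_1=n_2=\lfloor c_0r_1\rfloor$. The party with the larger budget speaks. Suppose it is Alice, the other case being symmetric. She sends $[\ip{X_i}{X_j}/\sqrt p]$ for $i\in I_1$, $j\in I_2$. These are at most $c_0^2k$ numbers, and $\E\ip{X_i}{X_j}^2\le p$. Bob computes
\[
\widetilde T=\frac{\sqrt p}{n_1n_2}\sum_{i\in I_1,\,j\in I_2}\big[\ip{X_i}{X_j}/\sqrt p\big]\ip{Y_i}{Y_j}.
\]
Without rounding, this is $\ip{\hat A_1}{\hat A_2}$. The rounding error has second moment at most $pq/(n_1n_2)=\sigma^2$, and $(p\wedge q)/n_1\le\sigma$. So the test detects $\|A\|^2\ge C'\sigma\asymp\sqrt{pq}/r_1$.

\subsection{Sending projections}

Take
\[
l=q\wedge\lceil k_Y/n\rceil,\qquad n_1=\lfloor c_0(n\wedge k_Y)\rfloor,\qquad n_2=\lfloor c_0(n\wedge k)\rfloor .
\]
Then $ln_1\asymp k_Y\wedge nq$ and $ln_1\le2c_0k_Y$. The parties draw a shared, uniformly random $q\times l$ matrix $\Pi$ with orthonormal columns, and Bob forms $Y'_i=[\Pi^TY_i]$. Given $\Pi$, the pair $(X,Y')$ satisfies the moment conditions of Proposition~\ref{prop:var}, with $A'=A\Pi$.

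For a unit vector $v$ and $0<\theta<1$, one has $\Pr(\|\Pi^Tv\|^2\le\theta l/q)\le\sqrt{e\theta}$ \cite[Lemma 2.2]{DG}. Apply this to the right singular vectors of $A$, and use Markov's inequality with the squared singular values as weights. It follows that $\|A'\|^2\ge\theta l\|A\|^2/(2q)$ with probability at least $1-2\sqrt{e\theta}$. Choose $\theta$ so that $2\sqrt{e\theta}\le(1-\beta)/2$. The squared separation is then of order
\[
\frac ql\,\sigma=\sqrt{pq}\,\sqrt{\frac q{ln_1n_2}}\asymp\frac{\sqrt{pq}}{r_2}.
\]
It remains to compute $\widetilde T$ within the budgets, and to check that $(p\wedge l)/n_1\lesssim\sigma$.

If $k_X\le k_Y$, then $n_2\asymp n_1$, which gives the condition. Bob sends $Y'_i$ for both blocks, at most $6c_0k_Y$ numbers. Alice computes $\ip{\hat A_1}{\hat A_2}$ exactly.

If $k_X>k_Y$, then $n_2/n_1\lesssim k_X/k_Y\le p/q$. Hence $\sigma\gtrsim\sqrt{ql}/n_1\ge l/n_1$, as required. Bob sends $Y'_i$ for $i\in I_1$ only. Alice forms $\hat A_1$ and replies with the rounded predictions
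\[
\big[\hat A_1^TX_i/\lambda\big],\quad i\in I_2,\qquad\text{where }\lambda=\sqrt{p/n_1}.
\]
These are $ln_2\le2c_0k_X$ numbers. Under the null, $\E\|\hat A_1^TX_i\|^2\le\E\|\hat A_1\|^2\lesssim l\lambda^2$, so they have average expected magnitude $O(1)$. Bob computes
\[
\widetilde T=\frac\lambda{n_2}\sum_{i\in I_2}\big\langle[\hat A_1^TX_i/\lambda],\,Y'_i\big\rangle .
\]
Without rounding, this is again $\ip{\hat A_1}{\hat A_2}$. The rounding error has second moment $\lesssim\lambda^2l/n_2=\sigma^2$. This proves Theorem~\ref{thm:upper}.\hfill$\square$

\section{Conclusion}

We have determined, up to constants, which combinations of samples and bits allow two parties to test linear independence. Three messages always suffice. Questions that remain include (a) the rate when $\Sigma_{XY}$ is sparse or has a prescribed intermediate rank, (b) the dependence on vanishing error probabilities for general $p$ and $q$, and (c) mutual independence of several vectors, each held by a different party.

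\begin{thebibliography}{99}\small

\bibitem{RISW} A. Ramdas, D. Isenberg, A. Singh and L. Wasserman. Minimax lower bounds for linear independence testing. arXiv:1601.06259, 2016.

\bibitem{AC} R. Ahlswede and I. Csisz\'ar. Hypothesis testing with communication constraints. \emph{IEEE Trans. Inform. Theory} 32, 1986.

\bibitem{HLPS} U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. \emph{STOC}, 2019. arXiv:1901.09100.

\bibitem{ST} K. R. Sahasranand and H. Tyagi. Communication complexity of distributed high dimensional correlation testing. \emph{IEEE Trans. Inform. Theory} 67, 2021. arXiv:2005.10571.

\bibitem{RYA} M. R. Rahmani, M. H. Yassaee and M. R. Aref. Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953, 2025.

\bibitem{TH} J. Y. Tan and G. Han. Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124, 2026.

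\bibitem{SVZ} B. Szab\'o, L. Vuursteen and H. van Zanten. Optimal high-dimensional and nonparametric distributed testing under communication constraints. \emph{Ann. Statist.} 51, 2023.

\bibitem{CR} A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. \emph{SIAM J. Comput.} 41, 2012.

\bibitem{GSTW} U. Girish, M. Sinha, A. Tal and K. Wu. Fourier growth of communication protocols for XOR functions. \emph{FOCS}, 2023. arXiv:2307.13926.

\bibitem{Austin} T. Austin. Measure concentration and the weak Pinsker property. \emph{Publ. Math. IH\'ES} 128, 2018.

\bibitem{Eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176, 2020.

\bibitem{Wang} C. Wang. Tight bounds on the randomized communication complexity of Vector-in-Subspace. arXiv:2610.30052, 2026.

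\bibitem{KO} B. Klartag and O. Ordentlich. The strong data processing inequality under the heat flow. \emph{IEEE Trans. Inform. Theory} 71, 2025.

\bibitem{CFP} T. Courtade, M. Fathi and A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 55, 2019.

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{V} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{LC} J. Li and S. X. Chen. Two sample tests for high-dimensional covariance matrices. \emph{Ann. Statist.} 40, 2012.

\bibitem{DG} S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms} 22, 2003.

\end{thebibliography}

\end{document}
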